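# BATCH NORMALIZATION LEARNS FEATURES OF EVERY MAGNITUDE: AN EXPONENTIAL SEPARATION FOR SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that batch normalization (BN) can exponentially reduce the number of steps and samples that stochastic gradient descent (SGD) needs to train a two-layer ReLU network. Let $\gamma_*$ be the best margin of any such network on the *whitened* data, let $R$ be the radius of the whitened data, and let $1/\kappa$ be the smallest variance of the original data. On a wide BN network with Gaussian weights and small initial gains, $T$ steps of SGD with one constant step size give test error $\tilde O(R^2d^2\ln^2\kappa/(\gamma_*^2T))$. A similar bound holds with minibatch statistics. For gradient descent (GD) with weight decay, the sample complexity does not depend on $\kappa$ at all. In contrast, we give distributions with $\gamma_*\ge1/2$ on which unnormalized networks need $\kappa^{\Omega(1)}$ steps to reach small average test loss, at every width and every step size. For features of magnitudes $2^{-1},\dots,2^{-d}$, the gap is $\mathrm{poly}(d)$ against $2^{\Omega(d)}$. The price is width, which is exponential in $d$ and, for fixed $d$, polynomial in $\kappa$.

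## 1 INTRODUCTION

Batch normalization (Ioffe & Szegedy, 2015) divides each preactivation by its standard deviation. A neuron that reads a faint feature therefore has as large an output as one that reads a strong feature. This suggests that BN should make training insensitive to feature magnitudes. The suggestion is hard to prove, because a typical random neuron reads only the strongest features.

The paper *Test error guarantees for batch-normalized shallow ReLU networks trained with gradient descent*, cited below as [TEG], bounds the test error of BN networks by a margin defined at initialization. It illustrates this margin on a dyadic dataset with feature magnitudes $2^{-1},\dots,2^{-d}$, where BN gains a factor of $\sqrt d$ over the linear margin. It proposes such gains as a possible explanation for the speed of normalized networks, and asks what BN does for feature learning. On that dataset, however, the resulting guarantee is still exponential in $d$.

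We show that the benefit is much larger outside the kernel regime. A wide network contains rare neurons that nearly ignore the strong features, and BN restores their outputs to unit scale. Because the BN gain multiplies the output weight, SGD amplifies these neurons geometrically. Their rarity then costs only a logarithm in time. We also prove that no choice of width or step size reproduces this effect in the unnormalized network.

### 1.1 CONTRIBUTIONS

1. **Section 1.4: A margin that grows with width.** We define a family of margins. At polynomial width it contains the kernel margin. At larger width it contains the whitened margin $\gamma_*$, which is invariant under all invertible affine maps of the data. On the dyadic dataset, the kernel margin is $O(\sqrt d\,2^{-d})$ while $\gamma_*\ge1/2$.

2. **Section 2: Guarantees and a separation.**

   (a) **SGD.** Theorem 2.1 bounds the test loss by this margin, with population or minibatch statistics. All layers are trained with the same step size. There is no injected noise, projection or regularization.

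   (b) **GD.** Theorem 2.2 gives test error $\tilde O(\sqrt{d/n}/\gamma_*)$ from $n$ samples, however badly the data are conditioned.

   (c) **Unnormalized networks.** Theorem 2.3 covers every width and every nonincreasing step size schedule. During the first $\kappa^{\Omega(1)}$ steps, the test loss either stays at the level of guessing or blows up. For constant step sizes without blow-up, the average test error also stays above a constant.

### 1.2 RELATED WORK

**Convergence with BN.** Kohler et al. (2019) and Cai et al. (2019) prove rates for linear models that are polynomial in a condition number. Arora et al. (2018) prove convergence to stationary points. Mousavi-Hosseini et al. (2023) show that a BN-like normalization repairs a failure of spherical gradient flow on single-index models. Their general time and sample bounds are also polynomial in the condition number. The closest work is [TEG], whose architecture we use and whose dyadic dataset suggested our examples. It needs far less width than we do, but stays near initialization and leaves minibatch statistics open.

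**BN and whitening.** Ergen et al. (2021) show that regularized BN networks are equivalent to convex programs on whitened data. Daneshmand et al. (2021) show that BN orthogonalizes representations in deep random networks, and Cao et al. (2023) identify its implicit bias in linear models. The link with whitening is thus known. Our subject is how quickly SGD can exploit it.

**Global margins.** Wei et al. (2019) reach the global margin of an infinitely wide network using a perturbed flow. Chizat & Bach (2020) reach it under a convergence assumption. Telgarsky (2022) reaches it asymptotically, at exponential width, when neurons are forbidden to rotate. These margins are Euclidean and are exponentially small on our examples.

**Multiplicative updates.** Our potential is the relative entropy used for Winnow and exponentiated gradient (Littlestone, 1988; Kivinen & Warmuth, 1997). Gradient descent on squared weights is known to imitate these methods (Amid & Warmuth, 2020). Chizat (2022) treats particle motion as a perturbation of such mirror descent, using a separate step size for the positions. Comparing against reference weights and then applying a martingale bound follows Ji & Telgarsky (2020) and [TEG].

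### 1.3 NOTATION

**Data.** Examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ are i.i.d., and $x$ has mean $\mu$ and invertible covariance $\Sigma$. We assume that almost surely
$$\|x-\mu\|\le1,\qquad\|\Sigma^{-1/2}(x-\mu)\|\le R.$$
Thus $R\ge\sqrt d$. Write $\kappa=1/\lambda_{\min}(\Sigma)$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$.

**Architecture and initialization.** Fix the BN constant $\epsilon\in(0,1]$. Let $\sigma$ be the ReLU, with $\sigma'(0)=0$. For $W=(a,c,V)$,
$$f(x;W)=\sum_{j=1}^ma_j\sigma\big(c_jz(v_j;x)\big),\qquad z(v;x)=\frac{\langle v,x-\mu\rangle}{N(v)},\qquad N(v)=\sqrt{\|v\|_\Sigma^2+\epsilon}.$$
We draw $a_j\sim\mathcal N(0,1/m)$ and $v_j\sim\pi:=\mathcal N(0,I/d)$ independently, and set $c_j=1/\sqrt m$. The only change from the initialization of [TEG], where $c_j=1$, is that the gains start at the scale of the output weights. Put
$$\Psi(W)=\tfrac12(\|a\|^2+\|c\|^2)\ \ge\ \sum_j|a_jc_j|.$$

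**Losses.** Let $\ell(z)=\ln(1+e^{-z})$. The test loss is $\mathcal R(W)=\mathbb E\,\ell(yf(x;W))$. The test error is $\mathrm{err}(W)=\Pr(yf(x;W)\le0)$, which is at most $\mathcal R(W)/\ln2$.

**Algorithms.** Each method takes gradient steps of size $\eta$ on all of $(a,c,V)$, differentiating through the normalization.

- *SGD* uses one fresh example per step and the statistics $(\mu,\Sigma)$, in the manner of [TEG].
- *Minibatch SGD* uses $b$ fresh examples per step and replaces $(\mu,\Sigma)$ by their empirical mean and covariance. Testing uses $(\mu,\Sigma)$.
- *GD* uses the same $n$ examples at every step, and their statistics for both training and testing. Its objective is the average loss plus $\omega\Psi(W)$.

### 1.4 MARGINS FOR BATCH-NORMALIZED NETWORKS

For $h:\mathbb R^d\to\mathbb R$, let $F_h(x)=\mathbb E_{v\sim\pi}[h(v)\sigma(z(v;x))]$.

**Assumption 1.1** (margin $\gamma$ at rarity $P$). *There are $\gamma>0$, $P\ge1$ and $h$ such that $\mathbb E_\pi|h|\le1$, $|h|\le P$, and $yF_h(x)\ge\gamma$ almost surely.*

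Such a predictor may rely on a $1/P$ fraction of the neurons. Since $\mathbb E\,z(v;x)^2\le1$, we always have $\gamma\le1$. Our bounds use width proportional to $P$ and time polylogarithmic in $P$.

**Definition 1.1.** *The data have* kernel margin $\gamma_{\rm ker}$ *if $yF_h(x)\ge\gamma_{\rm ker}$ almost surely for some $h$ with $\mathbb E_\pi h^2\le1$. They have* whitened margin $\gamma_*$ *if some signed measure $\nu$ on the unit sphere, of total variation at most $1$, satisfies*
$$y\int\sigma\Big(\frac{\langle u,x-\mu\rangle}{\|u\|_\Sigma}\Big)d\nu(u)\ge\gamma_*\quad\text{almost surely.}$$

The kernel margin is the infinite-width form of the outer-layer term in the margin of [TEG], which is the dominant term in its experiments. The whitened margin ranges over all bias-free two-layer ReLU networks on the whitened data.

**Proposition 1.1.** *Assumption 1.1 holds*

1. *with $\gamma=\gamma_{\rm ker}/2$ and $P=2R/\gamma_{\rm ker}$;*
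2. *with $\gamma=\gamma_*/4$ and $P=\big(12R/(\gamma_*\sqrt\epsilon)\big)^d$, provided $\epsilon\le1/\kappa$.*

The dyadic dataset of [TEG] is uniform on the points $\pm2^{-i}e_i$, labelled by their signs. We also use a version in which all magnitudes occur in every example.

**Definition 1.2** (Graded cube). *Take scales $\lambda_1=1/2$ and $0<\lambda_{i+1}\le\lambda_i/2$. Write $\tau=\lambda_d$, and suppose that some scale $\lambda_{i_*}$ lies in $[\tau^{1/4}/2,\tau^{1/4}]$. Let $\xi$ be uniform on $\{\pm1\}^d$, and put $x_i=\lambda_i\xi_i$ and $y=\xi_d$. The* dyadic cube *is the case $\lambda_i=2^{-i}$.*

A graded cube has $R=\sqrt d$, $\kappa=\tau^{-2}$ and $d\le\log_2(1/\tau)$.

**Proposition 1.2.** *The dyadic dataset and every graded cube have whitened margin $1/2$. For $d\ge4$, every kernel margin of the dyadic dataset is at most $4\sqrt d\,2^{-d}$. A graded cube relabelled by the parity of an even number $k\ge2$ of its bits has whitened margin $1/(3k)$.*

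So the factor $\sqrt d$ found in [TEG] is all that the kernel margin can gain on that dataset.

## 2 FORMAL STATEMENTS AND PROOF SKETCHES

Given $B\ge1$, a horizon $T\ge3$ and $\delta\in(0,1)$, both upper bounds use the following quantity and width condition:
$$H=3B\ln(48BP),\qquad m\ge\frac{3PBR^2T^2}{\epsilon\delta}.\tag{1}$$

**Theorem 2.1** (SGD guarantees). *Suppose Assumption 1.1 and (1) hold with $B=\ln(T)/\gamma$. Each statement below holds with probability at least $1-4\delta$.*

1. *SGD with $\eta=1/(16R^2H)$ satisfies*
$$\frac1T\sum_{t<T}\mathcal R(W_t)\le\frac{64R^2H^2+10RH\ln(1/\delta)}T.$$
2. *Minibatch SGD with $b\ge R^2T/\delta$ and $\eta=1/(16H)$ satisfies*
$$\frac1T\sum_{t<T}\mathcal R(W_t)\le\frac{272H^2+20H\ln(1/\delta)}T.$$

With $\epsilon=1/\kappa$, Proposition 1.1 gives $H=\tilde O(d\ln(2\kappa)/\gamma_*)$. For example, SGD learns every even parity on the dyadic cube from $\mathrm{poly}(d)$ examples. The proof has three steps.

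1. A gradient step multiplies $c_j\pm a_j$ by $1\pm\eta G_j$, where $G_j$ is the correlation of neuron $j$ with the residual. Because of BN, all these correlations are measured on the same scale.

2. We track the relative entropy to reference weights built from $h$. It starts below $H$, and it controls both the cumulative loss and $\Psi$.

3. The inner gradients are large where $N(v_j)$ is small, which is where the useful neurons lie. We do not confine individual neurons. Neuron $j$ moves at speed at most proportional to $|a_jc_j|$, so the *sum* of all displacements is bounded independently of $m$. The reference weights are uniformly small, so the reference predictor barely changes.

**Theorem 2.2** (GD guarantees). *Suppose Assumption 1.1 and (1) hold with $B=\ln(n)/\gamma$, where*
$$n\ge\max\{3,\ (2BR^2/\delta)^2\},\qquad T\ge n\ln(48BP).$$
*Run GD with $\omega=n^{-1/2}$ and $\eta=\omega/16$. Let $\widehat W$ have the smallest objective among $W_0,\dots,W_{T-1}$. For an absolute constant $C$, with probability at least $1-6\delta$,*
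$$\mathrm{err}(\widehat W)\le\frac{C\ln n}\gamma\sqrt{\frac dn}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

For $\gamma=\gamma_*/4$, the sample size and the error bound involve only affine invariants of the data.

We now remove the BN layer. The network becomes $f(x;W)=\sum_ja_j\sigma(\langle v_j,x\rangle)$, with the same initialization of $a$ and $V$.

**Theorem 2.3** (Lower bound without normalization). *There is an absolute $\tau_0>0$ with the following property. Take a graded cube with $\tau\le\tau_0$, and let $M=\tau^{-1/100}$ and $2\le T\le M$. Train the unnormalized network by SGD, with any width $m$ and any step sizes $\eta_0\ge\eta_1\ge\dots\ge0$.*

1. *With probability at least $0.99-2^{-m}$, either $\mathcal R(W_t)\ge0.69$ for all $t<T$, or $\mathcal R(W_t)>M$ for some $t<T$. In both cases $\frac1T\sum_{t<T}\mathcal R(W_t)\ge0.69$.*
2. *If the step size is constant and $\Pr(\max_{t<T}\mathcal R(W_t)>M)\le0.01$, then $\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}(W_t)\ge1/640$.*

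The odd part of a bias-free ReLU network is a linear function $\langle w,x\rangle/2$, and small loss requires $w_d\gtrsim1/\tau$. An exact identity bounds the length of each SGD step by the change it causes in $w$, and hence by the losses before and after the step. So the weights cannot travel far enough unless the loss blows up. The argument uses no linearization, which is why it covers every width and step size.

**Corollary 2.4** (Exponential separation). *On a graded cube, SGD on a BN network with $\epsilon=\tau^2$ and width as in (1) has average test loss and test error $\tilde O(d^3\ln^2(1/\tau)/T)$ with probability $1-4\delta$. Without BN, Theorem 2.3 applies up to $T=\tau^{-1/100}$. The numbers of steps needed to reach a small constant average test loss are therefore as follows, for constant $\delta$.*

| Scales | With BN | Width with BN | Without BN, any width |
|---|---|---|---|
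| $2^{-1},\dots,2^{-d}$ | $\tilde O(d^5)$ | $2^{O(d^2)}$ | $2^{\Omega(d)}$ |
| $\frac12,\ \tau^{1/4},\ \tau$ | $\tilde O(\ln^2(1/\tau))$ | $\tilde O(\tau^{-5})$ | $\tau^{-\Omega(1)}$ |

*Proof.* By Propositions 1.1 and 1.2, Theorem 2.1 applies with $R=\sqrt d$, $\gamma=1/8$ and $P=(24\sqrt d/\tau)^d$. ∎

Both algorithms are rotation invariant, so the separation survives any rotation of the inputs. The different magnitudes need not be visible coordinate by coordinate. Remark E.3 shows that the extra gain parameter alone does not explain the speed-up.

## 3 CONCLUSION AND OPEN PROBLEMS

**Width.** Our separation concerns steps and samples, not arithmetic operations. Is there a comparable separation when the width is polynomial in $d$ and $\ln\kappa$?

**Initialization.** Our analysis learns features by selecting neurons, and it uses small initial gains. Can the same guarantees be reached from $c_j=1$?

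**Unstable training.** Theorem 2.3 bounds the test loss for every step size, but the test error only when the loss does not blow up. Is there a distribution on which this condition can be dropped?

## A NORMALIZATION FACTORS

We treat the three algorithms together. Step $t$ uses a batch of size $b$, where $b=1$ for SGD and $b=n$ for GD. Vectors indexed by the batch carry the inner product $\langle\alpha,\beta\rangle_b=\frac1b\sum_i\alpha_i\beta_i$ and its norm $\|\cdot\|_b$.

Let $z_t(v)\in\mathbb R^b$ be the normalized preactivations used in training at step $t$. Let $z_t^{\rm pop}(v)$ be those computed from $(\mu,\Sigma)$ on the same batch. Put $\rho=R$ for SGD and $\rho=1$ for the other two methods.

**Lemma A.1.**

1. *$\|z_t(v)\|_b\le\rho$ and $\|z_t(v)-z_t(v')\|_b\le\rho\,\epsilon^{-1/2}\|v-v'\|$.*
2. *With batch statistics, $\mathbb E\|z_t(v)-z_t^{\rm pop}(v)\|_b^2\le9R^2/b$ for each fixed $v$.*

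*Proof.* 1. The map $\phi(p)=p/\sqrt{\|p\|^2+\epsilon}$ has norm at most $1$ and is $\epsilon^{-1/2}$-Lipschitz. For SGD, $z_t(v)=\langle\phi(\Sigma^{1/2}v),\Sigma^{-1/2}(x-\mu)\rangle$ and $\|\Sigma\|\le1$. Otherwise $z_t(v)=\sqrt b\,\phi(Xv)$, where $X$ is the centered batch matrix divided by $\sqrt b$. Here $\|X\|_F^2\le\frac1b\sum_i\|x_i-\mu\|^2\le1$.

2. Let $s=z_t^{\rm pop}(v)$, let $\bar s$ be the mean of its entries, and put $\epsilon'=\epsilon/N(v)^2=1-\mathbb Es_1^2$. Then $z_t(v)=(s-\bar s)/n_1$, where $n_1^2=\|s-\bar s\|_b^2+\epsilon'$. Put $n_2^2=n_1^2+\bar s^2=\|s\|_b^2+\epsilon'$. We have
$$\|z_t(v)-s\|_b\le|\bar s|+|1-n_1|\le2|\bar s|+|1-n_2^2|=2|\bar s|+\big|\|s\|_b^2-\mathbb Es_1^2\big|.$$
The entries of $s$ are i.i.d. and centered, with $\mathbb Es_1^2\le1$ and $\mathbb Es_1^4\le R^2$. So the right side has $L^2$ norm at most $(2+R)/\sqrt b$. ∎

We also use $|\ell'|\le\min\{1,\ell\}$ and $0\le\ell''\le1/4$. With Taylor's theorem, these give
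$$\ell(z')\le2\ell(z)+(z-z')^2.\tag{2}$$

## B REFERENCE WEIGHTS AND THE POTENTIAL

Assume (1) and Assumption 1.1. For a vector $f\in\mathbb R^b$ of predictions at step $t$, write $L_t(f)=\frac1b\sum_i\ell(y_if_i)$. Let $f_t$ be the network's training predictions, and abbreviate $L_t=L_t(f_t)$ and $\Psi_t=\Psi(W_t)$.

Let $p_0=\Pr(|\mathcal N(0,1)|\le1/2)>1/3$. From the initial weights, define
$$u_j=\frac{B\,h(v_j)}{mp_0}\,\mathbf 1\Big[|a_j|\le\frac1{2\sqrt m}\Big].$$
The reference predictions and their total loss are
$$\bar f_t(V)=\sum_ju_j\sigma(z_t(v_j)),\qquad\Lambda=\sum_{t<T}L_t(\bar f_t(V_0)).$$
By (1), $\|u\|_\infty\le3BP/m\le\epsilon/T^2$.

**Lemma B.1.** *With probability at least $1-2\delta$,*
$$\|u\|_1\le2B\quad\text{and}\quad\Psi_0\le2.\tag{3}$$
*Moreover $L_t(\bar f_t(V_0))\le2e^{-B\gamma}+E_t$, where $E_t\ge0$ and $\mathbb EE_t\le B^2(\delta/T^2+9R^2/b)$. For SGD the term $9R^2/b$ is absent.*

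*Proof.* The $u_j$ are i.i.d., with $\mathbb E\|u\|_1\le B$ and $\sum_j\mathbb Eu_j^2\le3B^2P/m$. Also $\|c\|=1$, and $\|a\|^2$ has mean $1$ and variance $2/m$. Chebyshev's inequality gives (3).

Let $E_t=\|\bar f_t(V_0)-BF_h\|_b^2$, with $F_h$ evaluated on the batch. The loss bound follows from (2). The batch is independent of the initialization. Given the batch, $\bar f_t(V_0)$ has mean $B\,\mathbb E_\pi[h(v)\sigma(z_t(v))]$ and variance at most $3B^2P\rho^2/m\le B^2\delta/T^2$. By Cauchy–Schwarz, its squared bias is at most
$$B^2\,\mathbb E_\pi\big[|h(v)|\,\|z_t(v)-z_t^{\rm pop}(v)\|_b^2\big].$$
This vanishes for SGD. In the other cases, apply Lemma A.1.2. ∎

The next lemma is deterministic. We take $\omega=0$ for the two stochastic methods.

**Lemma B.2.** *Suppose (3) holds, $\omega\in[0,1]$ and $t\le T$. If $\eta\rho^2(\Psi_s+4B)\le1/2$ for all $s<t$, then*
$$\frac{\Psi_t}2+\eta\sum_{s<t}(L_s+2\omega\Psi_s)\le H+2\eta(\Lambda+1)+5\eta TB\omega.$$

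*Proof.* **Multiplicative form.** Fix a step $s<t$. Define
$$r_i=-y_i\ell'(y_if_{s,i}),\qquad G_j=\big\langle r,\ \sigma'(c_jz_s(v_j))\odot z_s(v_j)\big\rangle_b.$$
Then $\|r\|_b^2\le\min\{1,L_s\}$, $|G_j|\le\rho\|r\|_b$, and $\sum_ja_jc_jG_j=\langle r,f_s\rangle_b$. The updates are
$$a_j\leftarrow(1-\eta\omega)a_j+\eta c_jG_j,\qquad c_j\leftarrow(1-\eta\omega)c_j+\eta a_jG_j.$$
In the variables $p_j=(c_j+a_j)/2$ and $q_j=(c_j-a_j)/2$, they read
$$p_j\leftarrow p_j\big(1+\eta(G_j-\omega)\big),\qquad q_j\leftarrow q_j\big(1-\eta(G_j+\omega)\big).$$
Note that $\Psi=\sum_j(p_j^2+q_j^2)$ and $a_jc_j=p_j^2-q_j^2$. Put $\Gamma=2\rho^2\|r\|_b^2+2\omega^2$, which bounds every $(G_j\pm\omega)^2$. Squaring the updates gives
$$\Psi_{s+1}\le\Psi_s+2\eta\langle r,f_s\rangle_b-2\eta\omega\Psi_s+\eta^2\Gamma\Psi_s.\tag{4}$$
Inequality (4) holds for any step size.

**The potential.** The hypothesis gives $\eta\rho^2\le1/8$, so $\eta|G_j\pm\omega|\le1/4$. If $u_j\ne0$, then $p_j,q_j\ge1/(4\sqrt m)$ initially, and both stay positive. For these neurons $c_j>0$, and so $G_j=\langle r,\sigma(z_s(v_j))\rangle_b$.

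Let $\theta_j=p_j^2$ if $u_j>0$ and $\theta_j=q_j^2$ if $u_j<0$. Define
$$\Phi=\Psi+\sum_{j:u_j\ne0}|u_j|\ln\frac{|u_j|}{\theta_j}.$$
Since $x\ln(x/\theta)\ge-\theta/2$ for $x,\theta>0$, we have $\Phi\ge\Psi/2$. Initially $|u_j|/\theta_j\le48BP$, so $\Phi_0\le2+2B\ln(48BP)\le H$.

Combine (4) with $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$:
$$\Phi_{s+1}-\Phi_s\le2\eta\langle r,f_s-\bar f_s(V_s)\rangle_b+2\eta\omega(2B-\Psi_s)+\eta^2\Gamma(\Psi_s+4B).$$
By convexity of $\ell$, the inner product is at most $L_s(\bar f_s(V_s))-L_s$. By hypothesis, the last term is at most $\eta(L_s+\omega^2)$. Hence
$$\Phi_{s+1}-\Phi_s+\eta(L_s+2\omega\Psi_s)\le2\eta L_s(\bar f_s(V_s))+5\eta B\omega.\tag{5}$$

**Motion of the inner layer.** By Lemma A.1.1, the gradient in $v_j$ has norm at most $|a_jc_j|\rho/\sqrt\epsilon$. So the displacements in step $s$ sum to at most $\eta\Psi_s\rho/\sqrt\epsilon\le1/(2\rho\sqrt\epsilon)$. Therefore
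$$\|\bar f_s(V_s)-\bar f_s(V_0)\|_b\le\|u\|_\infty\frac\rho{\sqrt\epsilon}\sum_j\|v_{s,j}-v_{0,j}\|\le\frac{\|u\|_\infty T}{2\epsilon}\le\frac1T.$$
As $\ell$ is $1$-Lipschitz, $\sum_{s<t}L_s(\bar f_s(V_s))\le\Lambda+1$. Summing (5) finishes the proof. ∎

## C STOCHASTIC GRADIENT DESCENT

*Proof of Theorem 2.1.* In both cases $\eta=1/(16\rho^2H)$, $e^{-B\gamma}=1/T$ and $H\ge11B$. Lemma B.1 gives $\mathbb E\sum_{t<T}E_t\le10\delta B^2$. By Markov's inequality, with probability at least $1-3\delta$, (3) holds and
$$\Lambda+1\le3+10B^2\le H^2.$$
Work on this event. If $\Psi_s\le4H$ for all $s<t$, then Lemma B.2 applies and yields $\Psi_t/2+\eta\sum_{s<t}L_s\le2H$. By induction,
$$\max_{t\le T}\Psi_t\le4H,\qquad\sum_{t<T}L_t\le32\rho^2H^2.$$

Let $\mathbb E_t$ denote expectation over batch $t$ given the past. Since $L_t\le\ln2+\rho\Psi_t$, the variable $X_t=\mathbf 1[\Psi_t\le4H]\,L_t/(5\rho H)$ always lies in $[0,1]$. Thus $\mathbb E_te^{-X_t}\le e^{-\mathbb E_tX_t/2}$, and $\exp\sum_{t<T}(\mathbb E_tX_t/2-X_t)$ has mean at most $1$. Outside a further event of probability $\delta$,
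$$\sum_{t<T}\mathbb E_tL_t\le64\rho^2H^2+10\rho H\ln(1/\delta).$$

For SGD, $\mathbb E_tL_t=\mathcal R(W_t)$, which proves part 1.

For minibatch SGD, the training and test predictions on batch $t$ differ in $\|\cdot\|_b$ by at most $\sum_j|a_jc_j|\,\|z_t(v_j)-z_t^{\rm pop}(v_j)\|_b$. The batch is independent of $W_t$. So (2), Lemma A.1.2 and Minkowski's inequality give
$$\mathcal R(W_t)\le2\mathbb E_tL_t+9\Psi_t^2R^2/b\le2\mathbb E_tL_t+144H^2/T.$$
Summing over $t$ proves part 2. ∎

## D GRADIENT DESCENT

*Proof of Theorem 2.2.* **Optimization.** Here $\rho=1$, and all the $E_t$ are the same variable, with mean at most $10B^2R^2/n$. With probability at least $1-3\delta$, (3) holds and
$$\frac\Lambda T\le\frac2n+\frac{10B^2R^2}{n\delta}\le7B\omega.$$
Since $z|\ell'(z)|\le1/2$ for all $z$, we have $\langle r,f_s\rangle_b\le1/2$. Also $\Gamma\le4$. Then (4) gives $\Psi_{s+1}\le(1-\eta\omega)\Psi_s+\eta$, so $\Psi_s\le1/\omega$ for all $s$.

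As $2B\le1/\omega$, the hypothesis of Lemma B.2 holds at every step. Dividing its conclusion by $\eta T$,
$$\frac1T\sum_{t<T}(L_t+2\omega\Psi_t)\le48B\omega+16B\omega+5B\omega\le70B\omega.$$
So $\widehat W$ has training loss at most $70B/\sqrt n$, and $\Psi(\widehat W)\le70B$.

**Generalization.** Put $\tilde x=\Sigma^{-1/2}(x-\mu)$. Let $\tilde\mu$ and $\tilde S$ be its empirical mean and second moment. Then $\mathbb E\|\tilde\mu\|^2\le R^2/n$ and $\mathbb E\|\tilde S-I\|_F^2\le R^4/n$. With probability at least $1-2\delta$, both norms are at most $1/2$, and hence $\tilde S-\tilde\mu\tilde\mu^\top\succeq I/4$.

On this event, every preactivation normalized by the training statistics has the form $\langle p,\tilde x\rangle+\beta$ with $\|p\|\le2$ and $|\beta|\le1$. The predictor therefore lies in a class $\mathcal F$ that does not depend on the sample: $70B$ times the symmetric convex hull of the ReLUs of such functions. By the contraction lemma, its expected Rademacher complexity satisfies
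$$\mathrm{Rad}(\mathcal F)\le140B(2\sqrt d+1)/\sqrt n.$$

For a $[0,1]$-valued $K$-Lipschitz loss, with probability $1-\delta$, test loss exceeds training loss by at most $2K\,\mathrm{Rad}(\mathcal F)+\sqrt{\ln(1/\delta)/(2n)}$ uniformly over $\mathcal F$ (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). Apply this to $\min\{1,\ell/\ln2\}$, which dominates the zero-one loss. ∎

## E UNNORMALIZED NETWORKS

On a graded cube, $\chi:=\|x\|^2$ is a constant in $[1/4,1/3]$. Below, $o(1)$ refers to $M\to\infty$, uniformly in all other parameters. We use $\tau=M^{-100}$ and $d\le100\log_2M$ freely. Define
$$w=V^\top a,\qquad S=\tau|w_d|,\qquad Z=\Big(\sum_{i<d}\lambda_i^2w_i^2\Big)^{1/2}.$$

**Lemma E.1.** *For every $W$:*

1. *$\mathcal R(W)\ge\ell(S/2)$;*
2. *$\max_x|\langle w,x\rangle|\le S+\sqrt dZ\le\sqrt d\,(7\mathcal R(W)+5S)$;*
3. *if $Z\ge2S$, then $\mathrm{err}(W)\ge3/64$.*

*Proof.* The distribution is invariant under $(x,y)\mapsto(-x,-y)$, and
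$$yf(x)+(-y)f(-x)=y\langle w,x\rangle=\tau w_d+\zeta,\tag{6}$$
where $\zeta$ is a Rademacher sum with $\mathbb E\zeta^2=Z^2$ and $\mathbb E\zeta^4\le3Z^4$. By convexity, $\mathcal R(W)\ge\mathbb E\,\ell((\tau w_d+\zeta)/2)$. Jensen's inequality gives part 1.

Since $\ell(z)\ge(-z)_+$ and $\mathbb E|\zeta|\ge Z/\sqrt3$, we also get $2\mathcal R(W)\ge Z/(2\sqrt3)-S$. This gives part 2.

The Paley–Zygmund inequality and symmetry give $\Pr(\zeta\le-Z/2)\ge3/32$. If $Z\ge2S$, then on this event (6) forces a mistake at $x$ or $-x$. This gives part 3. ∎

Consider one step of size $\eta$ on $(x,y)$. Write $f=f(x;W)$, $g=|\ell'(yf)|$ and $D=\mathrm{diag}(\sigma'(Vx))$, and put
$$A=\|\sigma(Vx)\|^2,\qquad K=\|\nabla_Wf\|^2=A+\chi\|Da\|^2,\qquad J=\eta gK.$$

**Lemma E.2.** *The updated weights satisfy $\|W'-W\|^2\le\eta J$, and column $i$ of $V$ moves by at most $2\lambda_i\|W'-W\|$. Moreover,*
$$w'-w=\eta gy\,V^\top\sigma(Vx)+\big(\eta gy\|Da\|^2+\eta^2g^2f\big)x,\tag{7}$$
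$$y\langle w'-w,x\rangle=J+\eta^2g^2\chi\,yf.\tag{8}$$

*Proof.* We have $a'=a+\eta gy\,\sigma(Vx)$ and $V'=V+\eta gy\,Dax^\top$. The first two claims follow from $g\le1$ and $\|x\|\ge1/2$. Expanding $V'^\top a'$ gives (7), and pairing (7) with $yx$ gives (8). ∎

*Proof of Theorem 2.3.* Write $\eta=\eta_0$. Let $\mathcal I$ be the event
$$\|W_0\|^2\le Mm,\qquad\|V_0e_{i_*}\|^2\ge m/M,\qquad\|w_0\|\le M,\qquad|w_{0,1}|\ge1/M.$$
A chi-square variable falls below $\theta$ times its mean with probability at most $\sqrt{e\theta}$. Given $a$, the coordinate $w_{0,1}$ is $\mathcal N(0,\|a\|^2/d)$. With Markov's inequality, these facts give $\Pr(\mathcal I)=1-o(1)$.

**Step 1: if $\eta m>M^7$, the first step blows up the loss.** At the first step, the preactivations are i.i.d. $\mathcal N(0,\chi/d)$. With probability at least $1-2^{-m}-o(1)$, at least $m/\sqrt M$ of them are positive. Also $\mathbb Ef^2\le1$. So with probability at least $1-2^{-m}-o(1)$,
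$$\mathcal I\text{ holds},\qquad A\ge m/M,\qquad|f|\le\ln M,\qquad\text{and hence}\quad g\ge1/(2M).$$

Let $Q=K+\eta g\chi\,yf$. We claim that, outside a further event of probability $o(1)$,
$$|Q|\ge(K+\eta|f|)/M^2.\tag{9}$$
This is immediate if $yf\ge0$ or $K\ge2\eta|f|$. Otherwise $K+\eta|f|\le3\eta\ln M$, and it suffices to show $|Q|\ge\eta/M$.

Condition on $V_0$, on $(x,y)$, and on the component of $a$ orthogonal to $\sigma(V_0x)$. Then $\psi=-yf$ is $\mathcal N(0,A/m)$, so its density is at most $\sqrt M$. For a constant $K_0$ determined by the conditioning,
$$Q=K_0+\frac{\chi\psi^2}A-\frac{\eta\chi\psi}{1+e^{-\psi}}.$$
On $[0,\ln M]$, the derivative in $\psi$ is at most $\chi(2M\ln(M)/m-\eta/2)\le-\eta/10$. So within this range, $|Q|<\eta/M$ only on an interval of length at most $20/M$. That interval has probability $o(1)$, which proves (9).

By (8) and (9),
$$Y:=|\langle w_1-w_0,x\rangle|=\eta g|Q|\ge\frac{\eta m}{2M^4}\ge\frac{M^3}2.$$
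Since $\|W_0\|\le M\sqrt K$, equations (7) and (9) give
$$|w_{1,d}-w_{0,d}|\le\eta g\big(\|W_0\|\sqrt K+4\tau(K+\eta|f|)\big)\le2M^3Y.$$
Thus $S_1\le3\tau M^3Y$, while $|\langle w_1,x\rangle|\ge Y-M\ge Y/2$. Lemma E.1.2 yields $\mathcal R(W_1)\ge Y/(28\sqrt d)>M$. This proves part 1 in the present case, and shows that the hypothesis of part 2 fails.

**Step 2: if $\eta m\le M^7$, bounded loss keeps $S$ small.** Let $\ell_s$ be the loss of $W_s$ on example $s$. Let $\mathcal G_t$ be the event that $\mathcal I$ holds, that $\mathcal R(W_s)\le M$ for all $s\le t$, and that $\ell_s\le M^3$ for all $s<t$. Markov's inequality gives $\Pr(\ell_s>M^3,\ \mathcal R(W_s)\le M)\le M^{-2}$. Hence
$$\Pr\Big(\mathcal G_{T-1}\ \text{ or }\ \max_{t<T}\mathcal R(W_t)>M\Big)=1-o(1).\tag{10}$$

Work on $\mathcal G_t$, where $t<T$. Put
$$\mathcal J=\sum_{s<t}J_s,\qquad\Delta=\sum_{s<t}\|W_{s+1}-W_s\|,\qquad S^*=\max_{s\le t}S_s.$$
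Lemma E.2 and Cauchy–Schwarz give $\Delta^2\le\eta M\mathcal J$. So $\Delta^2\le M^8\mathcal J$ and $\Delta^2\|W_0\|^2\le M^9\mathcal J$. Since $w$ is bilinear in $(a,V)$,
$$S^*\le\tau\big(M+2\Delta\|W_0\|+\Delta^2\big)\le2\tau M^8(1+\mathcal J).$$
In the other direction, (8), the bound $-yf\le\ell_s$ and Lemma E.1.2 give
$$J_s\le2\sqrt d\,(7M+5S^*)+\eta^2\ell_s,\qquad\text{so}\qquad\mathcal J\le2M^{18}+M^2S^*.$$
Because $\tau M^{10}=o(1)$, these two inequalities imply $\mathcal J\le3M^{18}$. Consequently,
$$S^*\le M^{-73}\quad\text{and}\quad\Delta\le2M^{13}\qquad\text{on }\mathcal G_t.\tag{11}$$
Lemma E.1.1 now gives $\mathcal R(W_s)\ge0.69$ for all $s\le t$. With (10), this completes part 1.

**Step 3: test error.** Under the hypotheses of part 2, we have $\eta m\le M^7$ and $\Pr(\mathcal G_{T-1})\ge0.98$. Call $W$ *accurate* if $\mathrm{err}(W)<3/64$.

First suppose $\eta m\le M^{-5}$. Each step moves $W$ by at most $\eta\|W\|$. On $\mathcal I$, this gives $\|w_t-w_0\|\le6\eta T\|W_0\|^2\le6M^{-3}$. Then $Z_t\ge1/(4M)$ and $S_t\le2\tau M$. By Lemma E.1.3, no iterate is accurate on $\mathcal I$, and part 2 follows.

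Now suppose $\eta m>M^{-5}$, and work on $\mathcal G_t$. By Lemma E.2 and (11), column $i_*$ has moved by at most $4M^{-12}$. So $\|V_te_{i_*}\|^2\ge m/(4M)$.

Pair the inputs that differ only in coordinate $i_*$. At least one input in each pair has $\|V_tx\|\ge\lambda_{i_*}\|V_te_{i_*}\|$. Also $\|\sigma(V_tx)\|^2+\|\sigma(-V_tx)\|^2=\|V_tx\|^2$. Hence at least a quarter of all inputs have
$$K\ge\tfrac12\lambda_{i_*}^2\|V_te_{i_*}\|^2\ge mM^{-52}.$$

If $W_t$ is accurate, Lemma E.1 and (11) give $\max_x|\langle w_t,x\rangle|\le M^{-72}$. With conditional probability at least $\frac14-\frac6{64}>\frac18$, the next input $x$ has $K\ge mM^{-52}$ and both $x$ and $-x$ are classified correctly. Then (6) gives $0<yf\le1$, so $g\ge1/4$. By (8),
$$y\langle w_{t+1}-w_t,x\rangle\ge M^{-57}/4>2M^{-72}.$$
So if $\mathcal G_{t+1}$ also holds, $W_{t+1}$ cannot be accurate.

It follows that for $t+1<T$, at least one of $W_t,W_{t+1}$ is inaccurate with probability at least $0.98/8-0.02>0.1$. Thus $\mathbb E\,\mathrm{err}(W_t)+\mathbb E\,\mathrm{err}(W_{t+1})\ge3/640$. Summing over $\lfloor T/2\rfloor\ge T/3$ disjoint pairs proves part 2. ∎

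**Remark E.3** (Gains without data statistics). Keep the gains and their initialization, but replace $N(v)$ by $\|v\|$, as in weight normalization. Lemma E.1 holds with $w=\sum_ja_jc_jv_j/\|v_j\|$, so $S\le\tau\Psi$. The calculation behind (4), now with $|G_j|\le1$, gives $\Psi_{t+1}\le\Psi_t+\eta+\eta^2\Psi_t$.

Suppose a run with constant step size satisfies $\eta\Psi_t\le M$ throughout. This is a mild condition: the BN runs of Theorem 2.1 satisfy $\eta\Psi_t\le1/4$. Since $\Psi_0\ge1/2$, we get $\eta\le2M$, and so $\Psi_t\le\Psi_0+4M^3$ for $t\le M$. With probability $1-o(1)$ we have $\Psi_0\le M$, and then the test loss stays above $0.69$ for all these steps.

## F COMPUTATION OF MARGINS

*Proof of Proposition 1.1.* 1. Replace $h$ by $h\mathbf 1[|h|\le P]$. We have $\mathbb E|h|\le1$ and $\mathbb E|h|\mathbf 1[|h|>P]\le1/P$. Since $|z|\le R$, the margin drops by at most $R/P=\gamma_{\rm ker}/2$.

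2. Let $r=\gamma_*\sqrt\epsilon/(4R)\le1/4$, and let $\mathcal B_u$ be the ball of radius $r$ around a unit vector $u$. It contains a cube of side $2r/\sqrt d$, so
$$\pi(\mathcal B_u)\ge\Big(\frac{2r\,e^{-(1+r)^2/2}}{\sqrt{2\pi}}\Big)^d\ge(r/3)^d=1/P.$$
Since $\epsilon\le\lambda_{\min}(\Sigma)$, we have $N(u)\le2\|u\|_\Sigma$. Define
$$h(v)=\int\frac{N(u)}{2\|u\|_\Sigma}\,\frac{\mathbf 1[v\in\mathcal B_u]}{\pi(\mathcal B_u)}\,d\nu(u).$$
Then $\mathbb E|h|\le1$ and $|h|\le P$. By Lemma A.1.1, $|z(v;x)-z(u;x)|\le\gamma_*/4$ for $v\in\mathcal B_u$. Hence $yF_h(x)\ge\gamma_*/2-\gamma_*/4$. ∎

*Proof of Proposition 1.2.* On the dyadic dataset take $u\propto(2,4,\dots,2^d)$, and on a graded cube take $u=e_d$. In both cases $\langle u,x\rangle/\|u\|_\Sigma=y$. The measure with mass $1/2$ at $u$ and $-1/2$ at $-u$ has margin $1/2$.

On the dyadic dataset, $N(v)^2\ge(v_1^2+v_2^2+v_3^2)/(64d)$. Take $x=2^{-d}e_d$ and any $h$ with $\mathbb Eh^2\le1$ and margin $\gamma_{\rm ker}$. Then
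$$2\gamma_{\rm ker}\le F_h(x)-F_h(-x)=2^{-d}\,\mathbb E\frac{h(v)v_d}{N(v)}\le8\sqrt d\,2^{-d}\Big(\mathbb E\frac{v_d^2}{v_1^2+v_2^2+v_3^2}\Big)^{1/2}=8\sqrt d\,2^{-d}.$$

For a parity, number the relevant bits $1,\dots,k$, and let $\zeta$ be uniform on $\{\pm1\}^k$. Each $k^{-1/2}\sum_i\zeta_i\xi_i$ is a linear function of $x$ with unit variance, and
$$\mathbb E_\zeta\Big[\prod_i\zeta_i\cdot\sigma\Big(k^{-1/2}\sum_i\zeta_i\xi_i\Big)\Big]=\frac y{2\sqrt k}\,\mathbb E_\zeta\Big[\prod_i\zeta_i\cdot\Big|\sum_i\zeta_i\Big|\Big].$$
For an even integer $s$, we have $\mathbb E\big[\zeta_1\zeta_2|s+\zeta_1+\zeta_2|\big]=\mathbf 1[s=0]$. So the last expectation equals $(-1)^{k/2-1}\Pr(\sum_{i=3}^k\zeta_i=0)$, whose magnitude is at least $1/\sqrt{2k}$. After fixing the overall sign, the margin is at least $1/(2\sqrt2\,k)\ge1/(3k)$. ∎
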